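\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ul}{\underline{\ell}}

\begin{document}
\title{Floods, Droughts and False Alarms:\\ Optimal Rule Curves for a Large Dam under Self-Exciting Rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
{\bf Abstract.} We consider the dam of Di Girolami, Ga\"igi, Ly Vath and Scotti, which is fed by marked Hawkes rainfall and penalised for high and low water. For subcritical rainfall with light-tailed marks, we solve their control problem on the exponential scale as the operating range $K$ tends to infinity. The decay rate of the optimal loss is the minimum of three terms, for a flood, a drought, and a change of weather that leaves no level safe from both. All three are computed from uncontrolled problems, in general along subsequences. From a calm start it is asymptotically optimal to open the spillway above a truncated affine function of the rainfall intensity, whose slope does not depend on the spillway. If the spillway capacity is $o(K)$, the optimal water level converges to an explicit curve over the intensities at which a flood is avoidable. If the capacity is asymptotic to a positive multiple of $K$, the rate is given by quadratures, and for marks with all exponential moments no constant threshold reaches the best rate. For capacity $o(K)$, we prove that the limiting optimal level decreases with self-excitation at fixed baseline intensity, as was observed numerically. At fixed mean rainfall, for a calm start and a permanent minimal flow, it decreases under a third-moment condition on the marks and their exponential tilts. For very skewed marks it can increase.}

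\section{Introduction}

A reservoir must be kept low against floods and high against droughts. When rain comes in clusters both dangers grow, and it is not clear in which direction the level should move. Di Girolami, Ga\"igi, Ly Vath and Scotti \cite{DGLS} turned this dilemma into a control problem for the water level and the intensity of a marked Hawkes process. They derived a system of Hamilton--Jacobi--Bellman equations and solved it numerically. In their experiments the spillway is fully opened above a threshold, which decreases with the intensity and with the self-exciting parameter $c$. They concluded that dams will shift from water storage to flood protection. These observations are not proved in \cite{DGLS}. The equations are two-dimensional and nonlocal, and the value function need not be concave.

The control of dams with independent inflow increments is classical \cite{Bather,Faddy}, and large dams with Poisson input are treated in \cite{Abramov}. For clustered inflow, Yoshioka \cite{Yoshioka} uses forward--backward equations. Li, Wang and Xi \cite{LWX} prove dynamic programming and approximation theorems for controlled Hawkes jump-diffusions. Without control, ruin exponents for Hawkes arrivals are obtained in \cite{ST,KZ,PPT}, and Gao and Zhu \cite{GZ} prove large deviation principles for a large initial intensity. We know of no earlier determination of the decay rate of the optimal loss, or of the optimal level, for a dam with Hawkes inflow.

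We keep the turbine, the switching cost, the level-dependent spillway, the low-flow constraint and the objective of \cite{DGLS}, and let the distance $K$ between the two penalty thresholds tend to infinity. The rainfall is subcritical with light-tailed marks, and the turbine is initially on. We obtain the following results.
\begin{enumerate}
\item The optimal loss is $e^{-KV+o(K)}$, where $V$ is an explicit expression in the exponents of two uncontrolled problems (Theorem \ref{main}). An explicit threshold rule attains this rate. For a calm start its threshold is a truncated affine function of the intensity. In general the statement holds along subsequences; in the next two cases it holds along the whole sequence.
\item If the spillway capacity is $o(K)$, the optimal level converges to an explicit, convex, nonincreasing function of the intensity, in the range where a flood is avoidable (Theorem \ref{slow}).
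\item If the capacity is asymptotic to $BK$ with $B>0$, the best rate from a calm start is given by quadratures (Theorem \ref{fast}). For marks with all exponential moments, monitoring the intensity then gains an exponential factor over every constant threshold. The gain is limited by false alarms: a wet spell forces a drawdown, and a drought may follow.
\item For capacity $o(K)$ we determine the effect of $c$ (Theorem \ref{sens}). The monotonicity seen in \cite{DGLS} holds in the limit. However, with the baseline intensity fixed, raising $c$ adds water and \emph{lowers} the risk of drought. The two risks compete when the mean rainfall is fixed, and then the answer depends on the skewness of the marks.
\end{enumerate}

That escape problems reduce to deterministic games in the large deviation limit is due to Dupuis and McEneaney \cite{DM}; see \cite{ADS} for a queueing network where the game can be solved. Storage bounds built from worst-case wet and dry scenarios appear in the deterministic min--max theory of \cite{ORS}. Our argument is probabilistic and needs no dynamic programming. The intensity is not controlled, so nature can move it at a known price and then choose between a flood and a drought. We show that the manager can hold nature to this strategy.

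Section \ref{S2} presents the dynamics and Section \ref{S3} the control problem. Section \ref{S4} characterises the value and an asymptotically optimal rule. Section \ref{S5} contains the explicit formulas and the sensitivity analysis, and Section \ref{S6} concludes.

\section{Rainfall and reservoir dynamics}\label{S2}

Storms occur at times $0<\Theta_1<\Theta_2<\cdots$ and bring independent amounts $z_j>0$ of law $\pi$. We set $\Theta_0=0$. The cumulative rainfall $Z_t=\sum_{j\ge1}z_j\1_{\Theta_j\le t}$ has jump compensator $\lambda_{t-}\pi(dz)dt$. The intensity and the water level satisfy
\begin{equation}\label{dyn}
d\lambda_t=a(b-\lambda_t)dt+c\,dZ_t,\qquad dH_t=-\big(I_t\varphi(H_t)+\nu_t\big)dt+dZ_t,
\end{equation}
with $a,b,c>0$, $\lambda_0=\ell\ge b$ and $H_0=h$. Here $I_t\in\{0,1\}$ is the state of the turbine, $\nu_t\in[0,R(H_t)]$ is the spillway flow, and
\[
\varphi(h)=\frac{\varphi_0}{h-h_0},\qquad R(h)=\beta^{max}\sqrt{2g(h-h_0)},\qquad h_0<0<\varphi_0 .
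\]
Let $M(s)=\int e^{sz}\pi(dz)$ and $m_k=\int z^k\pi(dz)$. We assume throughout:

\smallskip
\noindent{\bf (A)} $M$ is finite exactly on $(-\infty,\bar s)$ for some $0<\bar s\le\infty$, and $n:=cm_1/a<1$.
\smallskip

We recall some standard facts \cite{HO,EGG,KZ}. The storms form independent finite clusters, whose founders arrive as a Poisson process of rate $b+(\ell-b)e^{-at}$. The two terms of this rate split the rainfall into independent parts, $Z=Z^0+Z^1$. Put
\[
\Psi_\theta(p)=M(\theta+cp)-1-ap .
\]
Let $A_t(\theta)$ solve $\partial_tA=\Psi_\theta(A)$, $A_0=0$, until $\theta+cA$ reaches $\bar s$, and equal $+\infty$ afterwards. Then
\begin{equation}\label{mgf}
\E_\ell e^{\theta Z^1_t}=e^{(\ell-b)A_t(\theta)},\qquad \E_\ell e^{\theta Z_t}=\exp\Big(\ell A_t(\theta)+ab\int_0^tA_s(\theta)ds\Big).
\end{equation}
The function $A_t$ is convex and lower semicontinuous, and grows superlinearly for $t>0$. As $t\to\infty$ it converges monotonically to $A(\theta)=(\E e^{\theta S}-1)/a$, where $S$ is the total rainfall of one cluster. The limit is finite exactly when $\theta$ is at most
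\begin{equation}\label{thetaplus}
\theta_+=\max_s\Big\{s-\frac ca\big(M(s)-1\big)\Big\}>0,
\end{equation}
and it is then the smallest zero of $\Psi_\theta$. We have $A'(0)=m_1/(a-cm_1)$. Finally, by thinning one Poisson measure, we may assume that $\lambda$ and the set of storms increase with $\ell$ and with $c$.

Let $q$ be the positive zero of the convex function $\Psi_0$. For $0<\theta\le\theta_+$ we have $\Psi_0(A(\theta))<\Psi_\theta(A(\theta))=0$, so that
\begin{equation}\label{Aq}
A(\theta)<q .
\end{equation}
The first lemma says that $q$ is the price of raising the intensity by one unit. We fix a discount rate $\rho>0$, and $C$ denotes constants that may change from line to line.

\begin{Lemma}\label{int}
(i) For $0<p<q$ there is $C$ such that, for all $\ell\ge b$,
\[
\E_\ell\int_0^\infty e^{-\rho t}\lambda_te^{p(\lambda_t-\ell)^+}dt+\E_\ell\sum_{j\ge0}e^{-\rho\Theta_j}e^{p(\lambda_{\Theta_j}-\ell)^+}\le C\ell .
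\]
(ii) For $p>q$ and $r>0$ there is $C$ such that, for $L\ge C$ and $\ell\geq b$, the time $\sigma_L=\inf\{t:L\le\lambda_t\le L+C\}$ satisfies
\[
\E_\ell e^{-r\sigma_L}\ge C^{-1}(1+\ell/L)^{-C}e^{-p(L-\ell)^+}.
\]
\end{Lemma}

\begin{proof}
(i) The generator of $\lambda$ maps $e^{p\lambda}$ to $e^{p\lambda}(\lambda\Psi_0(p)+abp)$, which is at most $C-C^{-1}\lambda e^{p\lambda}$. Dynkin's formula and localisation give $\E_\ell\int_0^\infty e^{-\rho t}\lambda_te^{p\lambda_t}dt\le Ce^{p\ell}$. This bounds the integral, because $\lambda e^{p(\lambda-\ell)^+}\le\ell+\lambda e^{p(\lambda-\ell)}$. By compensation, the expected sum is at most $1$ plus $M(cp)$ times the expected integral.

(ii) Suppose $\ell<L$. Choose $\bar z$ with $\int_{(0,\bar z]}e^{pcz}\pi(dz)>1+ap$, and set $U(\lambda)=e^{p\lambda}\1_{\lambda\le L+c\bar z}$. For some $L_0>b$ independent of $L$, the generator applied to $U$ is at least $rU$ on $(L_0,L)$. Let $\zeta$ be the exit time from this interval. Since $U$ is bounded, for $\ell\ge L_0+1$ we get
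\[
e^{p\ell}\le\E_\ell\big[e^{-r\zeta}U(\lambda_\zeta)\big]\le e^{pL_0}+e^{p(L+c\bar z)}\,\E_\ell e^{-r\sigma_L},
\]
which is the claim. From $\ell<L_0+1$, the intensity enters $[L_0+1,L_0+1+c\bar z]$ within unit time with probability bounded below, and we apply the Markov property.

Suppose $\ell\ge L$. Then $\E_\ell\lambda_t\le\ell e^{-(a-cm_1)t}+b/(1-n)$, and $\lambda$ has no negative jumps. For large $L$, Markov's inequality gives $\sigma_L\le\log(4\ell/L)/(a-cm_1)$ with probability at least $1/2$.
\end{proof}

\section{The control problem and two uncontrolled benchmarks}\label{S3}

Fix levels $h_-<h_+<h^{max}$, a minimal flow $\mu>0$ and a low-flow threshold $\ul\in(b,\infty]$. An admissible policy $\alpha=(I,\nu)$ is nonanticipating, starts with the turbine on, and satisfies
\[
I_t\varphi(H_t)+\nu_t\ge\mu\quad\text{whenever }\lambda_t\le\ul\text{ and }H_t>0 .
\]
This is the form of the low-flow constraint used in the HJB equation of \cite{DGLS}. An empty reservoir releases nothing. Let $T=\inf\{t:H_t\ge h^{max}\}$, and let $N$ count the switches of the turbine. The value function of \cite{DGLS} is
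\[
v_1(h,\ell)=\sup_\alpha\E\Big[\int_0^Te^{-\rho t}\big(\mathcal EI_t-f(H_t)\big)dt-\kappa\int_{[0,T)}e^{-\rho t}dN_t-Pe^{-\rho T}\Big],
\]
where $f(h)=f_+((h-h_+)^+)+f_-((h_--h)^+)$, $\mathcal E>0$ and $\kappa,P\ge0$. We take $f_\pm$ nondecreasing, of at most polynomial growth, and vanishing exactly at $0$.

A dam that never met any trouble would earn $\mathcal E/\rho$. We therefore study the \emph{loss} $\mathcal L_K=\mathcal E/\rho-v_1=\inf_\alpha\mathcal L^\alpha_K$, where
\[
\mathcal L^\alpha_K(h,\ell)=\E\Big[\int_0^\infty e^{-\rho t}\mathcal C_t\,dt+\kappa\int_{[0,T)}e^{-\rho t}dN_t\Big],\qquad
\mathcal C_t=\begin{cases}\mathcal E(1-I_t)+f(H_t),&t<T,\\ \mathcal E+\rho P,&t\ge T.\end{cases}
\]
We consider a sequence of dams in which only $h_-,h_+,h^{max}$ and $\beta^{max}$ vary, and we assume throughout:

\smallskip
\noindent{\bf (B)} $K:=h_+-h_-\to\infty$, \ $h_-\to\infty$, \ $h^{max}\le K^C$, \ $R(0)\ge\mu$ \ and \ $R(h_+)\le CK$.
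\smallskip

In particular $\varphi(h_-)\to0$ and $R(h_--1)\to\infty$. For example, one may multiply $h_\pm$ and $h^{max}$ in \cite{DGLS} by a large factor, and either keep $\beta^{max}$ fixed or let it grow like $\sqrt K$. We write $(h,\ell)\approx(x,y)$ when $(h-h_-)/K\to x$ and $\ell/K\to y$. A \emph{calm start} is one with $y=0$; this includes every fixed $\ell$.

\subsection{The flood benchmark}

The largest possible outflow at levels above $h_--1$ is $\bar u(h)=(\varphi+R)(h\vee(h_--1))$. Let $d\bar H=-\bar u(\bar H)dt+dZ$ with $\bar H_0=h\in\mathbb R$, and put
\[
\tau^F=\inf\{t:\bar H_t\ge h_+\},\qquad F(h,\ell)=\E_\ell e^{-\rho\tau^F},\qquad \Phi_K(x,y)=-\frac1K\log F(h_-+xK,b+yK).
\]
The function $F$ is nondecreasing in $h$, $\ell$ and $c$. Set $F(h,\ell)=F(h,b)$ for $\ell<b$, and $\bar F(h,\ell)=\int F(h+z,\ell+cz)\pi(dz)$. Fix $z_0>0$ with $\pi([z_0,\infty))>0$, and let $d=\min(1,c)z_0/2$.

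\begin{Proposition}\label{flood}
For each $Y$ there is $C$ such that
\begin{equation}\label{step}
F(h,\ell)\ge\frac{\ell}{CK}\,\bar F(h-d,\ell-d),\qquad h\in\mathbb R,\quad b\le\ell\le YK .
\end{equation}
Every sequence of dams has a subsequence along which $\Phi_K$ converges, locally uniformly on $\mathbb R\times[0,\infty)$, to a continuous function $\Phi\geq0$. The limit is nonincreasing in both variables and vanishes for $x\ge1$.
\end{Proposition}

\begin{proof}
We may assume $h<h_+$. Choose $\delta$ so small that, during a time $\delta/K$ without storms, neither $\bar H$ nor $\lambda$ falls by more than $d$. The first storm occurs within this time with probability at least $\ell/(CK)$, and its mark has law $\pi$. This proves \eqref{step}.

Next, $\bar F(h-d,\ell-d)\ge\pi([z_0,\infty))F(h+d,\ell+d)$. Iterating \eqref{step} $k=\lceil\varepsilon K/d\rceil$ times gives
$F(h,\ell)\ge k!\,(CK)^{-k}F(h+\varepsilon K,\ell+\varepsilon K)$. Hence, locally uniformly and for $0<\varepsilon<1$,
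\[
0\le\Phi_K(x,y)-\Phi_K(x+\varepsilon,y+\varepsilon)\le C\varepsilon\log(C/\varepsilon)+o(1).
\]
The functions $\Phi_K$ are monotone in each variable and vanish for $x\geq1$. They are therefore locally bounded and asymptotically equicontinuous, and the Arzel\`a--Ascoli argument applies.
\end{proof}

\subsection{The drought benchmark}

If only the compulsory flow is released, the water deficit is $X_t=\mu\int_0^t\1_{\lambda_s\le\ul}\,ds-Z_t$. Put
\[
\tau^D_u=\inf\{t:X_t\ge u\},\qquad D(u,\ell)=\E_\ell e^{-\rho\tau^D_u}.
\]
The function $D$ is nonincreasing in $u$, $\ell$ and $c$, and does not depend on $K$.

\begin{Proposition}\label{drought}
There is $\theta_-\ge\rho/\mu$ such that, with $\eta=-A(-\theta_-)>0$,
\[
\lim_{K\to\infty}-\frac1K\log D(xK,b+yK)=\Delta(x,y):=\theta_-x+\eta y,\qquad x>0,\ y\ge0 .
\]
For each $\delta\in(0,1)$ there is $C$ such that
\begin{equation}\label{Dup}
D(u,\ell)\le C\exp\big\{-(1-\delta)\big(\theta_-u+\eta(\ell-b)\big)\big\},\qquad u\ge C,\ \ell\ge b .
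\end{equation}
If $\ul=\infty$, then $\theta_-$ is the positive root of $\mu\theta+abA(-\theta)=\rho$.
\end{Proposition}

\begin{proof}
Let $\ell_1=\min(\ul,b+1)$. We first find $\theta_-$ such that, for all $u\ge0$,
\begin{equation}\label{Dfix}
D(u,b)\le C_\theta e^{-\theta u}\quad(0<\theta<\theta_-),\qquad D(u,\ell_1)\ge C_\theta^{-1}e^{-\theta u}\quad(\theta>\theta_-).
\end{equation}
The bound $\theta_-\ge\rho/\mu$ then follows from $\tau^D_u\ge u/\mu$.

\emph{Case $\ul=\infty$.} Take the stated root. We have
\[
D(u,b)\le\sum_{j\ge0}e^{-\rho j}\Pb_b\big(\mu(j+1)-Z_j\ge u\big)\le e^{\theta(\mu-u)}\sum_{j\ge0}e^{(\mu\theta-\rho)j}\E_be^{-\theta Z_j},
\]
and the series converges for $\theta<\theta_-$ by \eqref{mgf}. Conversely, $Z^1\equiv0$ with positive probability. Delivering each cluster of $Z^0$ at its founding time only decreases $X$. It produces a spectrally negative L\'evy process with Laplace exponent $\mu\theta+abA(-\theta)$, whose discounted passage probability above $u$ is $e^{-\theta_-u}$.

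\emph{Case $\ul<\infty$.} At time $\tau^D_u$, $u>0$, we have $X=u$ and $\lambda\le\ul$. Hence $D(u+u',\ul)\ge D(u,\ul)D(u',\ul)$. By Fekete's lemma, $-u^{-1}\log D(u,\ul)$ converges to its infimum, which we call $\theta_-$. This gives the second half of \eqref{Dfix}. The event that there is no rain shows that $\mu\theta_-\le\rho+b$. For $\ell\in(b,\ul)$, waiting without rain until $\lambda$ has fallen from $\ul$ to $\ell$ gives $D(u,\ell)\le C_\ell D(u,\ul)\le C_\ell e^{-\theta_-u}$.

Now start from $b$. Let $\xi$ be the arrival time of the first founder with mark at least $z$. It is exponential with rate $b'=b\pi([z,\infty))$, and $\lambda_\xi\ge b+cz$. Given $\theta<\theta_-$, take $z$ so small that $\mu\theta<\rho+b'$. Splitting according to whether $\tau^D_u\le\xi$, we get
\[
D(u,b)\le e^{-(\rho+b')u/\mu}+Ce^{-\theta u}\,\E e^{(\mu\theta-\rho)\xi}\le Ce^{-\theta u}.
\]

\emph{Upper bound for general $\ell$.} Fix $t$ and let $u\ge\mu t$, so that $\tau^D_u\ge t$. For $s\ge t$ we have $X_s\le X^0_s-Z^1_t$, where $X^0$ is the deficit built from $Z^0$ alone. By independence, \eqref{Dfix} and \eqref{mgf},
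\[
D(u,\ell)\le\E D(u+Z^1_t,b)\le C_\theta\exp\{-\theta u+(\ell-b)A_t(-\theta)\}.
\]
Taking $\theta$ close to $\theta_-$ and $t$ large proves \eqref{Dup}.

\emph{Lower bound.} Let $\ell=b+yK$, $\theta>\theta_-$ and $t'=t+(3/a)\log K$. Let $E$ be the event that $Z^1$ has no storm in $(t,t']$. It contains the event that every cluster of $Z^1$ is complete by time $t$. The Poisson structure of these clusters therefore gives
\[
\E[e^{-\theta Z^1_t};E]\ge\exp\{yK(A(-\theta)-\varepsilon_t)\},\qquad\text{where }\varepsilon_t\to0\text{ as }t\to\infty .
\]
Adding the restriction $Z^1_t\le K^2$ changes the left side by at most $e^{-\theta K^2}$. Require also that $Z^0_{t'}=0$, which has probability $e^{-bt'}$. On the resulting event $\lambda_{t'}\le\ell_1$ for large $K$, and $X_{t'}\ge-Z^1_t$. The Markov property and \eqref{Dfix} yield
\[
D(xK,\ell)\ge\exp\{-K(\theta x-yA(-\theta)+y\varepsilon_t+o(1))\}.
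\]
Let $t\to\infty$ and $\theta\downarrow\theta_-$.
\end{proof}

\section{Characterisation of the value and of an optimal rule}\label{S4}

In this section we work along a sequence for which $\Phi_K\to\Phi$. Define
\[
G(y)=\max_{0\le x\le1}\min\{\Phi(x,y),\Delta(x,y)\},\qquad W(y)=\inf_{y'\ge0}\big\{q(y'-y)^++G(y')\big\}.
\]
The continuous function $G$ measures the safety of the best level at a given intensity. The function $W$ allows nature to change the intensity first.

Let $\Gamma$ be continuous and nonincreasing. The \emph{rule with curve $\Gamma$} keeps the turbine on, opens the spillway fully when $H_{t-}>\Gamma(\lambda_{t-})$, and otherwise uses the smallest admissible $\nu_t$. In the latter case we call the spillway closed. The quantity $H-\Gamma(\lambda)$ is continuous and nonincreasing between storms, and jumps upward at storms. So the rule is well defined, and the spillway can only open at a storm.

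\begin{Theorem}\label{main}
Assume (A), (B) and $\Phi_K\to\Phi$. Let $(h,\ell)\approx(x,y)$ with $0<x<1$ and $y\ge0$. Then
\[
\lim_{K\to\infty}-\frac1K\log\mathcal L_K(h,\ell)=V(x,y):=\min\{\Phi(x,y),\ \Delta(x,y),\ W(y)\}.
\]
This rate is attained, as $K\to\infty$ and then $\varepsilon\downarrow0$, by the rule with curve
\begin{equation}\label{curve}
\Gamma(\ell')=h_-+K\Big(\varepsilon+\gamma\Big(\frac{\ell'-b}K\Big)\Big),
\end{equation}
where $\gamma(y')=\theta_-^{-1}\big(W(y)-q(y'-y)^+-\eta y'\big)^+$. In particular, for a calm start,
\[
\Gamma(\ell')=h_-+\varepsilon K+\frac1{\theta_-}\Big(KW(0)-(q+\eta)(\ell'-b)\Big)^+ .
\]
\end{Theorem}

The slope $-(q+\eta)/\theta_-$ does not involve the spillway or the penalties. We prove the two inequalities separately.

\begin{Proposition}\label{lower}
Under the assumptions of Theorem \ref{main}, $\limsup_K-K^{-1}\log\mathcal L_K(h,\ell)\le V(x,y)$.
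\end{Proposition}

\begin{proof}
Fix a policy and let $\tau$ be the exit time of $H$ from $(h_--1,h_+)$. All the estimates below are uniform in the policy.

\emph{Step 1: an exit is costly.} For every $h$, for $\ell=O(K)$ and large $K$,
\begin{equation}\label{red}
\mathcal L_K^\alpha(h,\ell)\ge K^{-C}\,\E e^{-\rho\tau}-e^{-K^{3/2}} .
\end{equation}
Indeed, $\lambda$ is nonincreasing between storms, so Lemma \ref{int}(i) gives $\E[e^{-\rho\tau};\lambda_\tau>K^2]\le e^{-K^{3/2}}$. Suppose $\lambda_\tau\le K^2$. If $H_\tau\le h_--1$, then with conditional probability at least $e^{-1}$ there is no storm during the next $K^{-2}$ units of time, and $\mathcal C_t\ge f_-(1)$ throughout them. If $H_\tau\ge h_+$, then with conditional probability at least $1/(CK)$ a storm of size at least $z_0$ occurs within time $\delta/K$. The outflow at levels below $h_++z_0$ is at most $CK$. So for a small fixed $\delta$ we then have $\mathcal C_t\ge\min\{f_+(z_0/2),\mathcal E\}$ during a further time $\delta/K$, whether or not the dam is overtopped. This proves \eqref{red}.

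\emph{Step 2: comparison with the benchmarks.} Up to time $\tau$ we have $\bar H_t\le H_t\le h-X_t$. The first inequality follows from Gronwall's lemma, since the outflow is at most $\bar u(H_t)$, and the second from the low-flow constraint. Thus $\tau\le\min(\tau^F,\tau^D_{h-h_-+1})$. The same comparison can be restarted at any stopping time $\sigma<\tau$. Put
\[
\Xi(h',\ell')=\max\{F(h',\ell'),\,D(h'-h_-+1,\ell')\}\le1 .
\]
The strong Markov property of the rainfall gives, for every stopping time $\sigma$,
\begin{equation}\label{fork}
\E e^{-\rho\tau}\ge\E\big[e^{-\rho\sigma}\big(\Xi(H_\sigma,\lambda_\sigma)\1_{\sigma<\tau}+\1_{\sigma\ge\tau}\big)\big].
\end{equation}
Let $\ell'/K\to y'$, and let $x'$ be the projection of $(h'-h_-)/K$ onto $[0,1]$. By Propositions \ref{flood} and \ref{drought} and the monotonicity of $D$, uniformly in $h'$,
\begin{equation}\label{Xi}
-K^{-1}\log\Xi(h',\ell')\le\min\{\Phi(x',y'),\Delta(x',y')\}+o(1)\le G(y')+o(1).
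\end{equation}

\emph{Step 3: two choices of $\sigma$.} With $\sigma=0$, \eqref{red}--\eqref{Xi} bound the upper limit by $\min\{\Phi(x,y),\Delta(x,y)\}$. With $\sigma=\sigma_L$ from Lemma \ref{int}(ii), for $L=y'K$, $y'>0$ and $r=\rho$, they bound it by $p(y'-y)^++G(y')$. Let $p\downarrow q$ and minimise over $y'$, using the continuity of $G$ at $0$.
\end{proof}

\begin{Proposition}\label{upper}
Under the assumptions of Theorem \ref{main}, let $w\ge0$, and let $\gamma:[0,\infty)\to[0,1]$ be continuous and nonincreasing with
\begin{equation}\label{safe}
\min\{\Phi(\gamma(y'),y'),\Delta(\gamma(y'),y')\}\ge w-q(y'-y)^+\qquad\text{for all }y'\ge0 .
\end{equation}
Then the rule $\alpha$ with curve \eqref{curve} satisfies
\[
\liminf_{\varepsilon\downarrow0}\liminf_{K\to\infty}-K^{-1}\log\mathcal L^\alpha_K(h,\ell)\ge\min\{\Phi(x,y),\Delta(x,y),w\}.
\]
\end{Proposition}

\begin{proof}
Let $\tau'$ be the exit time from $(h_-,h_+)$. No cost is paid before $\tau'$, and $\mathcal C_t\le K^C$ at all times. Hence $\mathcal L_K^\alpha\le K^C\E e^{-\rho\tau'}$. Fix $p\in(0,q)$.

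\emph{Exit at the top.} Either the spillway is open throughout $(0,\tau']$, or there is a last storm $\Theta_j\le\tau'$, $j\geq1$, with $H_{\Theta_j-}\le\Gamma(\lambda_{\Theta_j-})$. In the second case the spillway is open on $(\Theta_j,\tau']$. There $H$ lies below the full-release path started at time $\Theta_j$ from $\Gamma(\lambda_{\Theta_j-})+z_j$. Summing over $j$ and compensating, we obtain
\begin{equation}\label{top}
\E[e^{-\rho\tau'};H_{\tau'}\ge h_+]\le F(h,\ell)+\E\int_0^\infty e^{-\rho t}\lambda_t\,\bar F(\Gamma(\lambda_t),\lambda_t)\,dt .
\end{equation}
By \eqref{step}, the locally uniform convergence of $\Phi_K$ and \eqref{safe}, uniformly in $\ell'\geq b$,
\[
\bar F(\Gamma(\ell'),\ell')\le\exp\{-K(w-\omega(\varepsilon)-o(1))+q(\ell'-\ell)^+\},
\]
where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Indeed, this has to be checked only for $\ell'/K$ in a bounded set, because outside it the right side exceeds $1$. Since $\bar F\le\bar F^{p/q}$, Lemma \ref{int}(i) bounds the last term of \eqref{top} by $\exp\{-K(p/q)(w-\omega(\varepsilon))+o(K)\}$.

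\emph{Exit at the bottom.} For $j\ge0$, let $s_j$ be the time in $(\Theta_j,\Theta_{j+1})$ at which the spillway closes, with $s_j=\infty$ if there is none. These are stopping times, and $H_{s_j}=\Gamma(\lambda_{s_j})$ when $s_j<\infty$. Since $\Gamma>h_-$, an exit at the bottom ends a closed period that began at time $0$ or at some $s_j$. During this period the outflow is at most $\mu\1_{\lambda_t\le\ul}+\varphi(h_-)$. Choose $C_1$ with $\rho C_1>w$. If $\tau'\le C_1K$, the term $\varphi(h_-)$ removes only $o(K)$ units of water. So for large $K$,
\[
\E[e^{-\rho\tau'};H_{\tau'}\le h_-]\le e^{-\rho C_1K}+D(xK-o(K),\ell)+\sum_{j\ge0}\E\Big[e^{-\rho s_j}D\Big(\Gamma(\lambda_{s_j})-h_--\frac{\varepsilon K}2,\lambda_{s_j}\Big)\Big].
\]
By \eqref{Dup} with $1-\delta=p/q$ and by \eqref{safe}, the factor $D$ in the sum is at most
\[
\exp\{-K(p/q)w+p(\lambda_{s_j}-\ell)^++o(K)\}.
\]
We have $s_j\ge\Theta_j$ and $\lambda_{s_j}\le\lambda_{\Theta_j}$. Lemma \ref{int}(i) thus bounds the sum by $\exp\{-K(p/q)w+o(K)\}$. Collect the terms and let $p\uparrow q$.
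\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to check \eqref{safe} for $w=W(y)$ and the stated $\gamma$. The inequality for $\Delta$ holds by construction. Let $x'$ attain the maximum in $G(y')$. Then
\[
\min\{\Phi(x',y'),\Delta(x',y')\}=G(y')\ge w-q(y'-y)^+ .
\]
The bound on $\Delta(x',y')$ gives $\gamma(y')\le x'\le1$. Hence $\Phi(\gamma(y'),y')\ge\Phi(x',y')\ge w-q(y'-y)^+$.
\end{proof}

\section{Explicit results and sensitivity}\label{S5}

We now compute $\Phi$ under the following assumption:

\smallskip
\noindent{\bf (C)} $R(h_-)/K$ and $R(h_+)/K$ have the same limit $B\in[0,\infty)$.
\smallskip

The case $B=0$ includes a fixed spillway on a dam whose heights grow proportionally. The case $B>0$ describes a spillway that can drain the operating range in bounded time, under a head that is large compared with that range. The next lemma is close to the finite-horizon ruin estimates of \cite{GZ}.

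\begin{Lemma}\label{Phi}
Under (C), $\Phi_K$ converges along the whole sequence. For $0\le x<1$ and $y\ge0$,
\begin{align}
\Phi(x,y)&=\max_{0\le\theta\le\theta_+}\{\theta(1-x)-yA(\theta)\}&&\text{if }B=0,\label{Phi0}\\
\Phi(x,y)&=\inf_{t>0}\ \sup_{\theta\ge0,\ A_t(\theta)<\infty}\{\theta(1-x+Bt)-yA_t(\theta)\}&&\text{if }B>0.\label{PhiB}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Phi$ be a subsequential limit. It suffices to identify it on this set, since the argument below applies verbatim to $x<0$. For $B\ge0$, write $\hat\Phi$ for the right side of \eqref{PhiB}.

For $t,\varepsilon>0$ and large $K$ we have $F\ge e^{-\rho t}\,\Pb(Z^1_t\ge(1-x+Bt+\varepsilon)K)$. Let $y>0$. By \eqref{mgf}, Cram\'er's theorem \cite[Section 2.2]{DZ} applies to $Z^1_t$. Its rate $u\mapsto\sup_{\theta\ge0}\{\theta u-yA_t(\theta)\}$ is finite and convex, hence continuous. So $\Phi\le\hat\Phi$. This extends to $y=0$, because $\Phi$ is continuous and $\hat\Phi$ is nonincreasing in $y$.

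Let $u_K=\inf\bar u$, so that $u_K\to\infty$ and $u_K/K\to B$. For $0<\theta\le\theta_+$, the process $\exp\{\theta Z_t+A(\theta)(\lambda_t-abt)\}$ is a positive local martingale. On $\{\tau^F<\infty\}$ we have $Z_{\tau^F}\ge(1-x)K+u_K\tau^F$. Optional stopping gives, for large $K$ and every $t_1\geq0$,
\begin{equation}\label{late}
\Pb(t_1\le\tau^F<\infty)\le\exp\{A(\theta)\ell-\theta(1-x)K-(\theta u_K-abA(\theta))t_1\}.
\end{equation}

Let $B=0$. With $t_1=0$, \eqref{late} shows that $\Phi$ is at least the right side of \eqref{Phi0}. For $y>0$, the functions $\theta\mapsto\theta(1-x)-yA_t(\theta)$ on $[0,\infty)$ are upper semicontinuous, have compact superlevel sets, and decrease in $t$. Their maxima therefore decrease to the maximum of their limit. So $\hat\Phi$ equals the right side of \eqref{Phi0}. The case $y=0$ follows by continuity.

Let $B>0$ and $w<\hat\Phi(x,y)$. For large $t_1$, the right side of \eqref{late} is at most $e^{-wK}$. We claim that each $t_0\in[0,t_1]$ has a neighbourhood $[t',t'']$ in $[0,\infty)$ and a $\theta\geq0$ such that
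\[
A_{t''}(\theta)<\infty,\qquad\theta(1-x+Bt')-yA_{t''}(\theta)>w .
\]
For $t_0>0$, take a nearly optimal $\theta$ in \eqref{PhiB} and decrease it slightly if necessary, so that $t\mapsto A_t(\theta)$ is continuous at $t_0$. For $t_0=0$, note that $\hat\Phi\le\bar s(1-x)$ and take $\theta<\bar s$ with $\theta(1-x)>w$. Chernoff's bound and \eqref{mgf} now give
\[
\Pb(t'\le\tau^F\le t'')\le\Pb\big(Z_{t''}\ge(1-x)K+u_Kt'\big)\le e^{-wK}
\]
for large $K$. Finitely many such intervals cover $[0,t_1]$, so $\Phi\ge w$.
\end{proof}

\subsection{The optimal level with a slow spillway}

In \cite{DGLS} the optimal level is the point where the spillway opens, that is, where $v_1(\cdot,\ell)$ stops increasing. We identify it with the maximiser of $v_1(\cdot,\ell)$. To avoid questions of existence, we call $h_K$ an \emph{optimal level} if $\mathcal L_K(h_K,\ell)\le2\inf_h\mathcal L_K(h,\ell)$. Let $\bar y=1/A'(0)$. For $y>\bar y$, the mean of $Z^1_\infty$ exceeds the whole operating range.

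\begin{Theorem}\label{slow}
Assume (A), (B) and $R(h_+)=o(K)$. Then $W=G$ and $V=\min\{\Phi,\Delta\}$, with $\Phi$ given by \eqref{Phi0}. If $\ell/K\to y\in[0,\bar y)$, every sequence of optimal levels satisfies
\begin{equation}\label{xstar}
\frac{h_K-h_-}{K}\longrightarrow x^*(y):=\Big(\max_{0\le\theta\le\theta_+}\frac{\theta-y\,(A(\theta)+\eta)}{\theta+\theta_-}\Big)^+ .
\end{equation}
The curve $x^*$ is convex and nonincreasing, and $x^*(0)=\theta_+/(\theta_++\theta_-)$. For a calm start, the rule with the constant threshold $h_-+x^*(0)K$ also attains the rate $V$.
\end{Theorem}

\begin{proof}
By \eqref{Aq} and \eqref{Phi0}, $\Phi(x,y)+qy$ is nondecreasing in $y$. Hence so is $G(y)+qy$.

We claim that $G$ is nonincreasing. Let $y'<y$ with $G(y)>0$, let $x$ attain $G(y)$, and put $x'=x+A'(0)(y-y')$. Convexity gives $A(\theta)\ge\theta A'(0)$ for all $\theta$, and in particular $\eta\le\theta_-A'(0)$. Therefore
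\[
\theta(1-x')-y'A(\theta)\ge\theta(1-x)-yA(\theta),\qquad\Delta(x',y')\ge\Delta(x,y).
\]
Since $\Phi(x,y)>0$, the first inequality forces $x'<1$. Thus $G(y')\ge G(y)$. The two monotonicity properties give $W=G$, and hence $V=\min\{\Phi,\Delta\}$.

Let $y<\bar y$. Then $\Phi(0,y)>0$, so $G(y)>0$. In the variable $x$, $\Delta$ is strictly increasing and $\Phi$ is strictly decreasing where it is positive. So $\min\{\Phi,\Delta\}$ has a unique maximiser in $[0,1]$. It is the largest $x$ with $\Phi\ge\Delta$, or $0$ if there is none. By \eqref{Phi0} this point is $x^*(y)$.

Theorem \ref{main} gives $\mathcal L_K(h_K,\ell)\le e^{-KG(y)+o(K)}$. By \eqref{red}, this excludes $h_K\notin(h_--1,h_+)$ for large $K$. By \eqref{red}--\eqref{Xi} with $\sigma=0$, every limit point $x$ of $(h_K-h_-)/K$ satisfies $\min\{\Phi,\Delta\}(x,y)\ge G(y)$. This proves \eqref{xstar}. The curve is a supremum of nonincreasing affine functions.

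Finally, $\gamma\equiv x^*(0)$ satisfies \eqref{safe} with $y=0$ and $w=G(0)$. Since $x^*(0)>0$, the proof of Proposition \ref{upper} applies to $\gamma\equiv x^*(0)-\varepsilon$, with a correspondingly smaller $w$. The curve \eqref{curve} is then exactly $h_-+x^*(0)K$, and we let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The value of monitoring with a fast spillway}

For $\theta>\theta_+$ the function $\Psi_\theta$ is positive. With $1/\infty=0$, let
\[
\mathcal T(\theta,p)=\int_0^p\frac{dr}{\Psi_\theta(r)},\qquad0<p\le\infty .
\]
For a function $p(\cdot)$, put
\[
w[p]=\inf_{\theta>\theta_+}\frac{1+B\,\mathcal T(\theta,p(\theta))}{1/\theta+1/\theta_-},\qquad w_0=\inf_{\theta>\theta_+}\theta\big(1+B\,\mathcal T(\theta,q)\big),\qquad p_1(\theta)=q+\frac{q+\eta}{\theta_-}\,\theta .
\]

\begin{Theorem}\label{fast}
Assume (A), (B) and (C) with $B>0$. The best rate from a calm start is
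\[
\max_{0<x<1}V(x,0)=W(0)=\min\{w[p_1],\,w_0\},
\]
and $G(0)=w[\infty]$. From a calm start, every rule $\alpha$ with a constant threshold, which may depend on $K$, satisfies $\limsup_K-K^{-1}\log\mathcal L^\alpha_K\le w[q]$. If $\bar s=\infty$, then
\[
w[q]<W(0)<G(0).
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: two identities.} Let $p$ be one of the functions $q$ and $p_1$, and set $\theta_p(t)=\sup\{\theta\ge0:A_t(\theta)\le p(\theta)\}$. Set also $\theta_\infty(t)=\sup\{\theta:A_t(\theta)<\infty\}$. By \eqref{Aq} these numbers are at least $\theta_+$. Since $A_t(0)<p(0)$, Lagrange duality for convex programs gives, for every $k>0$,
\begin{equation}\label{dual}
\inf_{y\ge0}\ \sup_{\theta\ge0,\ A_t(\theta)<\infty}\{k\theta+y(p(\theta)-A_t(\theta))\}=k\,\theta_p(t).
\end{equation}
For $p\in\{q,p_1,\infty\}$, the differential equation for $A_t$ shows that $\theta>\theta_p(t)$ implies $\mathcal T(\theta,p(\theta))\le t$. Together with convexity, it shows that $t>\mathcal T(\theta,p(\theta))$ implies $\theta\ge\theta_p(t)$. So for every continuous function $J$ that is nondecreasing in both variables,
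\begin{equation}\label{param}
\inf_{t>0}J(t,\theta_p(t))=\inf_{\theta>\theta_+}J(\mathcal T(\theta,p(\theta)),\theta).
\end{equation}

\emph{Step 2: the rates.} Since $\Phi(1,0)=0$, we have $W(0)\le G(0)<\theta_-$. Let $0<w<\theta_-$ and $\gamma_w(y)=(w-(q+\eta)y)^+/\theta_-$. The monotonicity of $\Phi$ and $\Delta$ in $x$ shows that $w\le W(0)$ if and only if
\[
qy+\Phi(\gamma_w(y),y)\ge w\qquad\text{for all }y\ge0 .
\]
Insert \eqref{PhiB}. The supremum there is nonincreasing in $x$, so the condition splits into two, with $x=(w-(q+\eta)y)/\theta_-$ and with $x=0$. By \eqref{dual} they read
\[
\theta_{p_1}(t)\Big(1-\frac w{\theta_-}+Bt\Big)\ge w\quad\text{and}\quad\theta_q(t)(1+Bt)\ge w\qquad\text{for all }t>0 .
\]
By \eqref{param} these say that $w\le w[p_1]$ and $w\le w_0$. This proves the formula for $W(0)$, which is therefore positive. The level $x=W(0)/\theta_-$ has $V(x,0)=W(0)$.

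Similarly, $w\le G(0)$ if and only if $\theta_\infty(t)(1-w/\theta_-+Bt)\ge w$ for all $t$. So $G(0)=w[\infty]$.

\emph{Step 3: constant thresholds.} Pass to a subsequence along which the exponent $-K^{-1}\log\mathcal L^\alpha_K$ converges, say to $w$. We may assume that the smaller of the initial level and the threshold is $h_-+x_0K+o(K)$ with $0\le x_0<1$, or lies below $h_-$, in which case we set $x_0=0$.

A bounded period without storms has probability $e^{-o(K)}$ and brings the level down to at most $h_-+x_0K+o(K)$. So \eqref{red}--\eqref{Xi} give $w\le\theta_-x_0$. There is nothing more to prove if $x_0=0$.

Below the threshold, and until the exit time $\tau$, the outflow is bounded. So $H_t\ge h_-+(x_0-C\varepsilon)K$ for $t\le\varepsilon K$, $t<\tau$. For $r\ge\rho$,
\[
\E[e^{-\rho\sigma_L};\sigma_L\le\varepsilon K]\ge\E e^{-r\sigma_L}-e^{-r\varepsilon K}.
\]
Apply Lemma \ref{int}(ii) with $L=yK$ and a large $r$, then \eqref{fork}, and let $\varepsilon\downarrow0$. This gives $w\le qy+\Phi(x_0,y)$ for $y>0$, and by continuity for $y=0$. By \eqref{dual},
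\[
w\le\theta_q(t)(1-x_0+Bt)\le\theta_q(t)(1-w/\theta_-+Bt)\qquad\text{for all }t>0 .
\]
Hence $w\le w[q]$ by \eqref{param}.

\emph{Step 4: strict inequalities.} Let $\bar s=\infty$. By Fatou's lemma, the functions of $\theta$ minimised in $w[p_1]$, $w[\infty]$ and $w_0$ are lower semicontinuous. They tend to $\infty$ as $\theta\downarrow\theta_+$, because $\Psi_{\theta_+}$ has a double zero at $A(\theta_+)\in(0,q)$. Their lower limits as $\theta\to\infty$ are at least $\theta_-$. Since $W(0)\le G(0)<\theta_-$, the infima giving $G(0)$ and $W(0)$ are attained.

Now $\mathcal T(\theta,p)$ is finite and strictly increasing in $p\in(0,\infty]$. Evaluating at the minimiser for $G(0)$ gives $w[p_1]<G(0)$. Evaluating at the minimiser for $W(0)$ gives $w[q]<W(0)$.
\end{proof}

The inequality $w[q]<W(0)$ says that monitoring the intensity gains an exponential factor. By Theorem \ref{slow} it gains none from a calm start when $B=0$. The inequality $W(0)<G(0)$ says that the third term in Theorem \ref{main} cannot be dropped. Near the best level, the risk is governed by a wet spell after which the manager cannot guard against both outcomes.

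\subsection{Sensitivity to self-excitation}

We return to the slow spillway. We fix $a$ and $\pi$ and vary $c$, or equivalently $n\in(0,1)$. The long-run mean rainfall is $\bar m=bm_1/(1-n)$.

\begin{Theorem}\label{sens}
Let $x^*$ be the curve \eqref{xstar}.
\begin{enumerate}
\item[(i)] Fix $b$. Then $x^*(y)$ is nonincreasing in $c$ for every $y$, and $x^*(0)$ decreases strictly to $0$ as $n\uparrow1$. The drought exponent $\theta_-$ is nondecreasing in $c$.
\item[(ii)] Let $\ul=\infty$ and fix $\bar m$. Then both $\theta_+$ and $\theta_-$ decrease strictly in $n$. If
\begin{equation}\label{skew}
M'(s)M'''(s)<3M''(s)^2\qquad\text{for all }s<\bar s,
\end{equation}
then $x^*(0)$ decreases strictly in $n$.
\item[(iii)] Let $\ul=\infty$ and fix $\bar m>\mu$. If $m_1m_3>3m_2^2$, there are $n_1<n_2<1$ such that, for all small $\rho$, $x^*(0)$ is strictly larger at $n_2$ than at $n_1$.
\item[(iv)] Let $\ul=\infty$ and fix $\bar m>\mu$. For every $\pi$ as in (A),
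\[
\lim_{n\uparrow1}\ \lim_{\rho\downarrow0}\ x^*(0)=\Big(\frac{\mu}{2\bar m-\mu}\Big)^2,
\]
whereas $x^*(0)\to0$ as $n\uparrow1$ for each fixed $\rho>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Since $F$ increases and $D$ decreases with $c$, the function $\Phi$ is nonincreasing and $\Delta$ is nondecreasing in $c$. Recall that $x^*(y)$ is the largest $x\in[0,1]$ with $\Phi\ge\Delta$, or $0$. By \eqref{thetaplus}, $\theta_+$ decreases strictly to $0$, while $\theta_-\ge\rho/\mu$. This also proves the last assertion of (iv).

(ii) Put $\delta=1-n$. For $v>-1/m_1$, let $\psi(v)=v-M^{-1}(1+m_1v)$. Then $\psi(0)=\psi'(0)=0$ and, at $s=M^{-1}(1+m_1v)$,
\[
\psi''=\frac{m_1^2M''}{M'^3}>0,\qquad\psi'''=\frac{m_1^3\,(M'M'''-3M''^2)}{M'^5}.
\]
Formula \eqref{thetaplus} becomes $\theta_+=\max_{v>0}\{\delta v-\psi(v)\}$, which increases strictly in $\delta$.

For $\theta>0$ write $A(-\theta)=-m_1u/a$. The equation $\Psi_{-\theta}(A(-\theta))=0$ becomes $\theta=\delta u+\psi(-u)$, and $abA(-\theta)=-\bar m\delta u$. Thus $\theta_-$ is determined by
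\begin{equation}\label{sys}
\theta_-=\delta u+\psi(-u),\qquad\mu\theta_--\bar m\delta u=\rho .
\end{equation}
For fixed $\theta$, the solution $U=\delta u$ of $\theta=U+\psi(-U/\delta)$ increases strictly in $\delta$. So the convex function $\mu\theta+abA(-\theta)$ decreases in $\delta$, and $\theta_-$ increases strictly in $\delta$.

Now let $\chi(v)=\psi(v)/v^2=\int_0^1(1-t)\psi''(tv)\,dt$. Under \eqref{skew}, $\chi$ is strictly decreasing. Substituting $v=\delta k$ gives
\begin{equation}\label{r1}
\frac{\theta_+}{\delta^2}=\max_{k>0}\{k-k^2\chi(\delta k)\},
\end{equation}
which increases strictly in $\delta$. Substituting $u=\delta k$ in \eqref{sys} gives
\begin{equation}\label{r2}
\frac{\theta_-}{\delta^2}=\frac{\bar mk+\rho\delta^{-2}}\mu,\qquad\text{where}\quad1+k\chi(-\delta k)-\frac{\rho}{\mu\delta^2k}=\frac{\bar m}\mu .
\end{equation}
The left side of the last equation increases strictly in $k$, by convexity of $\psi$. It increases strictly in $\delta$, by monotonicity of $\chi$. So $k$ decreases in $\delta$, and so does $\theta_-/\delta^2$. Hence $\theta_+/\theta_-$, and with it $x^*(0)$, increases strictly in $\delta$.

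(iii) and (iv). Since $\mu<\bar m$, as $\rho\downarrow0$ the exponent $\theta_-$ converges to the positive solution of \eqref{sys} with $\rho=0$. For this solution, $\psi(-u)/u=\delta(\bar m/\mu-1)$. So $u\to0$ as $\delta\to0$. The maximiser $v$ for $\theta_+$ solves $\psi'(v)=\delta$ and also tends to $0$. Then \eqref{r1} and \eqref{r2} give
\[
\frac{\theta_+}{\delta^2}\to\frac1{4\chi(0)},\qquad\frac{\theta_-}{\delta^2}\to\frac{1}{\chi(0)}\,\frac{\bar m}{\mu}\Big(\frac{\bar m}\mu-1\Big),
\]
and (iv) follows.

If $m_1m_3>3m_2^2$, then $\chi$ is strictly increasing near $0$. For $\rho=0$ and small $\delta$, the comparisons in (ii) use only values of $\chi$ near $0$, and the dependence on $\delta$ is reversed in both. So $x^*(0)$ increases strictly in $n$ near $1$. Choose two such values of $n$ and use continuity in $\rho$.
\end{proof}

\begin{Remark}
Condition \eqref{skew} holds for every gamma law, since $M'M'''/M''^2=(k+2)/(k+1)$ for shape $k$. It holds for every law supported in $[z',z'']$ with $z''<3z'$, since the ratio is then at most $z''/z'$. This includes the law on $\{10,15,20\}$ used in \cite{DGLS}. The reverse inequality in (iii) holds for $\pi=0.99\,\delta_1+0.01\,\delta_{20}$, where $m_1m_3>96$ and $3m_2^2<75$.
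\end{Remark}

\begin{Remark}
For exponential marks, $\ul=\infty$ and $r=\bar m/\mu>1$, formulas \eqref{thetaplus} and \eqref{sys} give
\[
\lim_{\rho\downarrow0}x^*(0)=\Big(1+\frac{r(r-1)(1+\sqrt n)^2}{1+(1-n)(r-1)}\Big)^{-1}.
\]
If the minimal flow is half the mean rainfall, this falls from $1/2$ for Poisson rainfall to $1/9$ at criticality. The near-critical range is of practical interest, since \cite{DHR} reports evidence of criticality in fine-scale rainfall, although for power-law kernels.
\end{Remark}

\section{Concluding remarks}\label{S6}

For large dams, the results above give a precise form to the observations of \cite{DGLS}. A threshold rule attains the optimal exponential rate. With a slow spillway, the limiting optimal level decreases with the intensity and, at fixed baseline intensity, with self-excitation.

The prediction that dams will lose their role as reserves needs two qualifications when the mean rainfall is held fixed and the minimal flow is permanent. It can be locally reversed by very skewed storms. And in the limit of no discounting, if the minimal flow is below the mean rainfall, the reserve does not disappear: its share tends to $(\mu/(2\bar m-\mu))^2$, whatever the law of the storms.

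Our results are asymptotic and logarithmic. We do not prove that a threshold rule is exactly optimal for a dam of fixed size. Without (C), the flood exponent $\Phi$ is defined along subsequences and is not computed. With a fast spillway, $V(\cdot,0)$ can be constant on an interval, and the exact optimal level is then not determined on our scale. Finally, we assume $n<1$, which covers the three smallest of the five values of $c$ tested in \cite{DGLS}; the other two are supercritical.

\end{document}
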